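# Matrix Completion from Fewer Entries than Degrees of Freedom: Optimal Rates with and without Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an $n\times m$ matrix of fixed rank $k$ in which each row reveals $l\le k$ random entries, so that almost every candidate row space fits the data exactly. For incoherent, well-conditioned matrices we determine the minimax squared error for the row space and attain it in polynomial time. Its order is $m/n$ for $2\le l\le k-2$, $m/(n\log\min\{m,n/m\})$ for $l=k-1\ge3$, and $(m/n)^{3/2}+\sqrt m/n$ for $l=k\ge3$. The best earlier bounds we know have order $m\log m/n$. With $p$ side features, $p$ replaces $m$. If the right factor is spread out and $n\le m^2/\log^2m$, then $k$ entries per row give error $(m/n)^2$. The matrix itself is then completed with a relative squared error of order $m/n$, the fraction of its degrees of freedom left unobserved. These two rates are also optimal.

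## 1. Introduction

Bertsimas and Li (2020) complete a rank-$k$ matrix by eliminating its left factor row by row and optimizing over the right factor. Their analysis assumes that each row reveals $l$ entries, with $l$ a large multiple of $k$, and that every $l\times k$ submatrix of the right factor is well conditioned. Their algorithm, fastImpute, also subsamples each row that it visits. In their experiments with 100 features and 95% of the entries missing, this leaves about 10 known entries per visit, while the rank is 5, 10, 20 or 30.

The method is thus often run with $l\le k$. In this regime the unregularized cost vanishes for almost every right factor, and $nl$ is below the number $k(n+m-k)$ of degrees of freedom. We ask how much can be learned there, and whether anything changes as $l$ reaches $k$.

The rate changes twice, at $l=k-1$ and at $l=k$. The gain comes from nearly singular submatrices of the right factor. If the vectors of the observed columns are nearly dependent, the observed entries satisfy a nearly exact linear relation, just as $k+1$ entries satisfy an exact one. By the pigeonhole principle, every right factor has many such submatrices.

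### Literature

#### General Matrix Completion

Following Candès and Recht (2009), the number of uniform samples that suffices for an incoherent square matrix has been reduced to $O(kn\log n)$ (Hariri, 2026; Yan et al., 2026). For tall generic matrices, Pimentel-Alarcón et al. (2016) give conditions under which $k+1$ entries per row determine the matrix.

With fewer entries, the row space can still be estimated from products of entries in the same row (Gonen et al., 2016; Cai et al., 2021). The closest results are those of Cao et al. (2023), for two entries per row, and Zhang et al. (2026), for a constant expected number. At fixed rank, incoherence and condition number, both give squared error $O(m\log m/n)$. Neither distinguishes $l=k$ from $l=2$.

#### Inductive Matrix Completion

Side information lowers the sample size needed for exact completion (Jain and Dhillon, 2013; Xu et al., 2013). With independent random features the problem becomes multitask regression, which has been studied under noise (Tripuraneni et al., 2021; Cai et al., 2026). Our features and factors are deterministic.

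We borrow several ideas. Graham and Powell (2012) use nearly singular designs in panels with as many periods as random coefficients. Their designs are observed, whereas ours must be learned. Differencing neighboring observations is classical (Yatchew, 1997), and our outer loop is a variance-reduced power method in the spirit of Shamir (2015). Our initialization combines the relaxation of Vu et al. (2013) with a uniform deviation argument like that of Guédon and Vershynin (2016).

### Contributions and Structure

1. We give a polynomial-time algorithm that beats the rate $m/n$ by a power when $l=k$, and by a logarithm when $l=k-1$, for every incoherent, well-conditioned matrix.
2. We prove matching lower bounds, with and without side information.
3. For spread-out right factors, we find the optimal error for completing the whole matrix from $k$ entries per row.

Section 2 reduces the problem to estimating one row without bias. Section 3 gives the algorithm, and Section 4 its guarantees. Section 5 treats the whole matrix, and Section 6 concludes. The longer proofs are in the appendices.

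## 2. Reformulation of the Problem

Vectors are columns, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $X_L$ is the submatrix of $X$ with rows in $L$. Each row $a_i$ of $A$ independently reveals its entries at a uniformly random ordered $l$-tuple $L_i$ of distinct indices. We take $2\le l\le k$ and exclude the two cases $l=2$, $k\le3$.

The feature matrix $B\in\mathbb R^{m\times p}$ is known and has rank $p$. We write $P_B$ for the projection onto its column space. The problem without side information is $p=m$, $B=I$.

**Assumption 1.** For a known $\mu>k$, we have $A=UV^T$, where $U$ and $V$ have rows $u_i,v_j\in\mathbb R^k$, and
$$P_BV=V,\qquad V^TV=mI,\qquad \|v_j\|\le\mu,\qquad (P_B)_{jj}\le\frac{\mu p}m,$$
$$U^TU\succeq\frac n\mu I,\qquad \sum_i\|u_i\|^4\le\mu n.$$

Let $P=VV^T/m$. The error of an estimate $Q\in\mathbb R^{m\times k}$ with orthonormal columns is
$$\epsilon(Q)=\|(I-QQ^T)P\|=\|QQ^T-P\|/\sqrt2.$$
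Constants $c,C>0$ may change from line to line. They depend only on $k$, $\mu$ and the failure probability $\delta$.

Given $Q$, let $S$ be obtained by projecting each row of $\sqrt m\,Q$ onto the ball of radius $\mu$, and call its rows $s_j$. Consider one row $a=Vu$ of $A$. Its *anchors* $T$ are its first $t$ observed indices, where $t=1$ if $l\le k-2$ and $t=l-2$ otherwise. Call $T$ *regular* if $\det(S_TS_T^T)\ge4^{-t}$, and put
$$g=\mathbf 1_{\rm reg}\,S_T^Ta_T\in\mathbb R^k.$$

**Proposition 1.** There is a constant $\bar\epsilon>0$ such that the following holds whenever $\epsilon=\epsilon(Q)\le\bar\epsilon$. After $(U,V)$ is replaced by $(UO,VO)$ for a suitable orthogonal $O$, the matrix $\Delta=V-S$ satisfies $\|\Delta\|^2\le2m\epsilon^2$, and $S^TS\succeq mI/2$. Moreover, every statistic $\tilde a$ with $\mathbb E[\tilde a\mid T]=a$ for regular $T$ satisfies
$$\mathbb E[\tilde ag^T]=Vuu^TH,$$
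where $H=\mathbb E[\mathbf 1_{\rm reg}V_T^TS_T]$ and $\sigma_{\min}(H)\ge c$.

**Proof.** If $\theta_1,\dots,\theta_k$ are the principal angles, then $\min_O\|Q-VO/\sqrt m\|^2=2\sum(1-\cos\theta_i)\le2\epsilon^2$. Projection onto the ball does not increase the distance to $v_j$. This gives the first two claims. The identity follows by conditioning on $T$.

For every unit vector $e$, the mean of $\langle s_j,e\rangle^2$ is at least $1/2$. Hence $|\langle s_j,e\rangle|\ge1/2$ for at least a fraction $1/(4\mu^2)$ of the indices. Apply this to $e$ for the first anchor, and to a unit vector orthogonal to the previous anchors for each later one. With probability at least $(4\mu^2)^{-t}$, the set $T$ is regular and $\|S_Te\|\ge1/2$. Thus $\mathbb E[\mathbf 1_{\rm reg}S_T^TS_T]\succeq cI$. This matrix differs from $H$ by at most $C\,\mathbb E\|\Delta_T\|\le C\epsilon$. ∎

An average of the matrices $\tilde ag^T$ therefore has a mean with exactly the right column space. It remains to make the variance of $\tilde a$ small.

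## 3. A Differencing Algorithm

Fix a regular $T$, so that the pseudoinverse satisfies $\|S_T^+\|\le C$. Removing the part of $a$ explained by the anchors leaves
$$z=a-SS_T^+a_T=Xu+\eta,\qquad X=S(I-S_T^+S_T),\qquad \eta=(\Delta-SS_T^+\Delta_T)u.$$
The vectors $z$, $Xu$ and $\eta$ vanish on $T$, and $z_j$ can be computed whenever $a_j$ is observed. By Proposition 1,
$$\|z\|_\infty\le C\|u\|,\qquad \mathbb E[\mathbf 1_{\rm reg}\|\eta\|^2]\le Cm\epsilon^2\|u\|^2.\tag{1}$$
The rows $x_j$ of $X$ are the projections of the $s_j$ onto $\ker S_T$. This space has dimension two if $l=k$ and three if $l=k-1$.

A *block system* is a family of disjoint sets $G$ of indices with $x_j\ne0$. The *weight* of a set is $W_G=\|X_G\|^2$. The *width* $w_G$ of a block is the largest angle between two of its vectors. Let $F$ be the set of indices in no block.

Let $\rho_G$ be a top left singular vector of $X_G$, padded with zeros, and let $\Pi=\sum_G\rho_G\rho_G^T$. For $j\in G$, write $\rho_j$ for entry $j$ of $\rho_G$. With $j,j'$ the two observed indices that follow $T$, and $m'=m-t$, define
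$$Dz=\begin{cases}m'z_j\,e_j,& j\in F,\\ m'(m'-1)\,\rho_{j'}(\rho_{j'}z_j-\rho_jz_{j'})\,e_j,& j,j'\text{ in the same block},\\ 0,&\text{otherwise.}\end{cases}$$
The empty system gives $D_0z=m'z_je_j$, which does not need $j'$.

**Lemma 1.** Suppose that every block has weight at least $\beta m$, where $\beta\le1$. Then $\Pi_{jj}\le C/(\beta m)$. Conditionally on $T$, we have $\mathbb E\,Dz=(I-\Pi)z$ and
$$\mathbb E\|D\eta\|^2\le \frac{Cm}\beta\|\eta\|^2,\qquad \mathbb E\|DXu\|^2\le C\|u\|^2\Big(mW_F+m^2\sum_Gw_G^2\Big).$$

**Proof.** For $j\in G$ we have
$$\sum_{j'\in G\setminus\{j\}}\rho_{j'}(\rho_{j'}z_j-\rho_jz_{j'})=z_j-\rho_j\langle\rho_G,z\rangle,$$
which gives the mean.

If $e$ is the top right singular vector of $X_G$, then $\rho_j=\langle x_j,e\rangle/\sigma_1$, where $\sigma_1^2\ge W_G/k$. Hence $\Pi_{jj}=\rho_j^2\le C/W_G$. Summing over pairs gives
$$\mathbb E\|D\eta\|^2\le(m+4m^2\max_j\Pi_{jj})\|\eta\|^2.$$

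Finally, $\rho_{j'}x_j-\rho_jx_{j'}=(x_jx_{j'}^T-x_{j'}x_j^T)e/\sigma_1$. So when $j,j'\in G$,
$$\|DXu\|\le Cm^2\|u\|\,\frac{\|x_j\|\,\|x_{j'}\|\,\angle(x_j,x_{j'})}{W_G}.\tag{2}$$
Square this and average over pairs. The case $j\in F$ contributes at most $mW_F\|u\|^2$. ∎

We set $\tilde a=SS_T^+a_T+\tilde z$ for regular $T$, and $\tilde a=0$ otherwise. There are four choices of $\tilde z$, each unbiased for $z$ by Lemma 1.

**(a) $l\le k-2$.** Take $\tilde z=D_0z$.

**(b) $l=k-1$.** For $r=1,\dots,R$, cut $\ker S_T$ into $6\cdot4^r$ cones, using a square grid on the faces of a cube. The indices in a cone form a block of level $r$ if their weight is at least $8^{-r}m$. Take $\tilde z=\frac1R\sum_r(D_rz+\Pi_rD_0z)$.

**(c) $l=k$.** Cut the plane $\ker S_T$ into $M$ equal sectors. The indices in a sector form a block if their weight is at least $m/M^2$. Take $\tilde z=Dz+\Pi D_0z$.

**(d) $l=k$, for use in Section 5.** Sort the nonzero $x_j$ by polar angle. For $r=1,\dots,R$, cut this list into consecutive blocks of weight between $2^{-r}m$ and $3\cdot2^{-r}m$. Put $\tilde z_0=D_0z$ and $\tilde z_r=D_rz+\Pi_r\tilde z_{r-1}$, and take $\tilde z=\tilde z_R$.

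**Algorithm 1.** The inputs are the observed entries, $B$, $k$, $\mu$, a large constant $C_1$ and a small constant $\kappa$.

1. Permute the rows at random. Let $n_b=2^{b-1}\lceil C_1p\rceil$. The batches are $I_0=\{1,\dots,n_1\}$ and $I_b=\{n_b+1,\dots,2n_b\}$.
2. With $j_1,j_2$ the first two observed indices of row $i$, maximize
$$f(Z)=\frac1{n_1}\sum_{i\in I_0}A_{ij_1}A_{ij_2}Z_{j_1j_2}$$
subject to $0\preceq Z\preceq mP_B$, $\operatorname{tr}Z=km$ and $Z_{jj}\le\mu^2$ for all $j$. Let $Q$ hold the top $k$ eigenvectors of the solution.
3. For $b=1,2,\dots$, while $2n_b\le n$:
   - Put $N_b=\min\{p,n_b/p\}$. Use $R=\lfloor\log_8\kappa N_b\rfloor$ in (b), $M=\lfloor\sqrt{\kappa N_b}\rfloor$ in (c), and $R=\lfloor\log_2\kappa N_b\rfloor$ in (d).
   - Form $S$ from $Q$, and compute $\widehat V=n_b^{-1}P_B\sum_{i\in I_b}\tilde a_ig_i^T$.
   - Replace $Q$ by an orthonormal basis of a $k$-dimensional space containing the columns of $\widehat V$.
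4. Return $Q$.

### 3.1 Discussion on Computational Complexity

Step 2 is a semidefinite program in a $p\times p$ variable, with the strictly feasible point $(km/p)P_B$. It suffices to solve it to additive accuracy $1/m$. For fixed $k$, each later row costs $O(m\log m)$ arithmetic operations. Once a basis for the columns of $B$ is available, Step 3 costs $O(nm\log m)$, close to the cost of writing down a completed matrix.

## 4. Convergence Rates and Guarantees

Put $N=\min\{p,n/p\}$ and
$$\psi(n)=\frac pn\times\begin{cases}1,& l\le k-2,\\ 1/\log N,& l=k-1,\\ 1/\sqrt N,& l=k.\end{cases}$$
For $l=k$, this has order $(p/n)^{3/2}+\sqrt p/n$.

**Theorem 1.** Let Assumption 1 hold, with $p\ge C$ and $n\ge Cp$. With probability at least $1-\delta$, Algorithm 1 with choice (a), (b) or (c) returns $Q$ with $\epsilon(Q)^2\le C\psi(n)$.

**Theorem 2.** There are $\mu_k,c,C$, depending only on $k$, with the following property. Let $\mu\ge\mu_k$, $m\ge p\ge C$ and $n\ge Cp$. Then there is a feature matrix $B$, equal to $I$ if $p=m$, such that every estimator has $\epsilon(Q)^2\ge c\psi(n)$ with probability at least $c$ on some $A$ satisfying Assumption 1.

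The proofs are in Appendices A and B. The case $l\le k-2$ is the familiar parametric rate, and is included to locate the transitions.

For $l=k$, a batch of size $n$ turns a squared error $\epsilon^2$ into one of order
$$\frac Mn+\frac pn\Big(\frac1M+M^2\epsilon^2\Big).$$
This allows $M$ to grow to order $\sqrt N$. The lower bound places a fraction of order $N^{-1/2}$ of the columns on a curve, so sparsely that a typical one is never observed with a close neighbor.

## 5. Completing the Matrix from $k$ Entries per Row

Let $l=k\ge3$. A row cannot be completed if its observed columns have dependent vectors, so completion needs a further condition on $V$.

**Assumption 2.** For every $\tau\in[p/n,1]$:

(i) for all orthonormal $e,f\in\mathbb R^k$, at least $\tau m/\mu$ indices satisfy $|\langle v_j,e\rangle|\le\tau$ and $\langle v_j,f\rangle\ge1/\mu$;

(ii) for every $j$, a uniformly random $k$-set $L$ containing $j$ satisfies $\mathbb P(\sigma_{\min}(V_L)\le\tau)\le\mu\tau$.

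Part (ii) is a probabilistic form of the submatrix condition of Bertsimas and Li. Random factors satisfy both parts, as shown in Appendix C.

**Proposition 2.** Let $m\ge p\ge C$ and $Cp\le n\le p^2/\log^2p$. Draw the rows of $Y\in\mathbb R^{m\times k}$ independently from a density on the shell $\mathcal S=\{1\le\|y\|\le2\}$ that is bounded above and below by positive constants. With probability $1-o(1)$ as $m\to\infty$, the matrix $V=Y(Y^TY/m)^{-1/2}$ satisfies Assumption 2, with $\mu$ depending only on $k$ and the density bounds. This remains true if each row of $Y$ is first moved by at most $cp/n$.

To complete $A$, split its rows at random into two halves, and run Algorithm 1 with choice (d) and parameter $3\mu$ on each. Fill row $i$ using the output $Q$ of the other half:
$$\hat a_i=QQ_{L_i}^{-1}(a_i)_{L_i},$$
with $\hat a_i=0$ if $Q_{L_i}$ is singular. This is the last step of fastImpute. We measure the result by
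$$\mathcal L(\hat A)=\frac1n\sum_i\ell_i,\qquad \ell_i=\min\Big\{1,\frac{\|\hat a_i-a_i\|^2}{\|a_i\|^2}\Big\},$$
where $0/0=0$. If $|A_{ij}|\le\Lambda$, clipping the output gives $\|\hat A-A\|^2/(nm)\le4\Lambda^2\mathcal L$.

**Theorem 3.** Let $l=k\ge3$, let Assumptions 1 and 2 hold, and let $p\ge C$ and $Cp\le n\le p^2/\log^2p$. With probability at least $1-\delta$,
$$\epsilon(Q)^2\le C(p/n)^2\qquad\text{and}\qquad\mathcal L(\hat A)\le Cp/n.$$

**Theorem 4.** In the same range, let $p=m$ and $\mu\ge\mu_k$. Every estimator of the row space has $\epsilon(Q)^2\ge c(m/n)^2$ with probability at least $c$ on some $A$ satisfying Assumptions 1 and 2. The same holds for estimators of $A$, with the conclusion $\mathcal L(\hat A)\ge cm/n$.

The $nk$ observations fall short of the $k(n+m-k)$ degrees of freedom by a fraction of order $m/n$. Theorems 3 and 4 show that this fraction is, up to constants, the optimal completion error. The earlier row space bounds, followed by the same filling step, give only $O(\sqrt{m\log m/n})$.

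## 6. Conclusion

When rows reveal at most $k$ entries, almost no row space can be ruled out by its fit to the data. The optimal error nevertheless improves at $l=k-1$ and again at $l=k$. For spread-out factors, $k$ entries per row complete the matrix as well as a count of degrees of freedom suggests.

The results are for fixed rank and noiseless entries, and our constants grow at least exponentially with $k$. The cases $l=2$, $k\in\{2,3\}$ remain open, since they leave no entry to serve as an anchor. We have not shown that fastImpute itself attains these rates.

## Appendix A. Proof of Theorems 1 and 3

We first bound the variance of one row, then iterate over the batches, and finally analyze the filling step.

**Lemma 2.** If $\epsilon=\epsilon(Q)\le\bar\epsilon$, then $\mathbb E\|P_B\tilde ag^T\|^2\le Cm\mathcal V\|u\|^4$, where
$$\mathcal V=\begin{cases}p&\text{in (a)},\\ 4^R+p/R+8^Rp\epsilon^2&\text{in (b)},\\ M+p/M+M^2p\epsilon^2&\text{in (c)},\\ R^2+2^{-R}p+2^Rp\epsilon^2&\text{in (d)}.\end{cases}$$
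In (d) we assume the hypotheses of Theorem 3 and $2^R\le n/p$.

**Proof.** Take $\|u\|=1$, and restrict all expectations to regular $T$. Since $\|g\|\le C$ and $\|SS_T^+a_T\|^2\le Cm$, it suffices to show that $\mathbb E\|P_B\tilde z\|^2\le Cm\mathcal V$. Every $Dz$ is a multiple of $e_j$. Hence Assumption 1 and (1) give
$$\|P_BDz\|^2\le\frac{\mu p}m\|Dz\|^2,\qquad \mathbb E\|\Pi D_0z\|^2\le m\,\mathbb E\sum_j\Pi_{jj}z_j^2\le Cm\,\mathbb E\operatorname{tr}\Pi.\tag{3}$$

*Case (a).* We have $\mathbb E\|D_0z\|^2\le Cm^2$, and (3) applies.

*Case (b).* At level $r$ we have $w_G\le C2^{-r}$, $\operatorname{tr}\Pi_r\le6\cdot4^r$ and $W_{F_r}\le6\cdot2^{-r}m$. By (1), (3) and Lemma 1, the terms $\Pi_rD_0z$ contribute $4^R$ to $\mathcal V$, and the terms $D_r\eta$ contribute $8^Rp\epsilon^2$. It remains to show that $\mathbb E\|\sum_rD_rXu\|^2\le Cm^2R$.

The part of $D_rXu$ with $j\in F_r$ has $L^2$ norm at most $Cm2^{-r/2}$, which is summable in $r$. For the other part, let $\mathbf 1_r$ indicate that $j$ and $j'$ lie in a common block $G_r$ of level $r$, and let $\alpha=\angle(x_j,x_{j'})$. By (2) and Cauchy–Schwarz, the squared norm of the sum of these parts is at most
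$$Cm^4\|x_j\|^2\|x_{j'}\|^2\Big(\sum_r\mathbf 1_r4^r\alpha^2\Big)\Big(\sum_r\frac{\mathbf 1_r4^{-r}}{W_{G_r}^2}\Big).$$
The first sum is bounded, because $\mathbf 1_r=1$ forces $2^r\alpha\le C$. Averaging over pairs leaves $Cm^2\sum_r4^{-r}\operatorname{tr}\Pi_r\le Cm^2R$.

*Case (c).* Here $W_F\le m/M$, $\sum_Gw_G^2\le4\pi^2/M$ and $\operatorname{tr}\Pi\le M$. Lemma 1 with $\beta=M^{-2}$ and (1) give $\mathbb E\|Dz\|^2\le Cm^2(1/M+M^2\epsilon^2)$. Now apply (3).

*Case (d).* Fix a level and put $\beta=2^{-r}\ge p/n$. The total weight is at least $m$ by Proposition 1, and each index has weight at most $\mu^2\le\log^2p\le\beta m$. A greedy pass therefore produces the required blocks, and $W_F=0$.

Let $\alpha_G\ge w_G$ be the length of the arc of polar angles from the first vector of $G$ to its last. The open arcs are disjoint. We claim that
$$\sum_G\alpha_G^2\le C(\beta+\epsilon^2/\beta).\tag{4}$$
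Blocks with $\alpha_G\le384\mu^4\beta$ contribute at most $C\beta$, since $\sum_G\alpha_G\le2\pi$.

For any other block, let $e,f$ be an orthonormal basis of $\ker S_T$ with $f$ bisecting the arc. Put $\tau=\alpha_G/(16\mu)$, which lies in $[p/n,1/(2\mu)]$. Let $J_G$ be the set of indices given by Assumption 2(i), so that $|J_G|\ge24\mu^2\beta m$. For $j\in J_G$, the projection of $v_j$ onto the plane makes an angle at most $\alpha_G/16$ with $f$. The sets $J_G$ are therefore disjoint.

Suppose that $j\in J_G$ and $\|\Delta_j\|\le\tau$. Then $|\langle x_j,e\rangle|\le2\tau$ and $\langle x_j,f\rangle\ge1/(2\mu)$. So $x_j$ is within angle $\alpha_G/4$ of $f$, and $j$ belongs to $G$ with weight at least $1/(4\mu^2)$. There are at most $12\mu^2\beta m$ such indices. The remaining indices give $\sum_{j\in J_G}\|\Delta_j\|^2\ge c\beta m\alpha_G^2$. Summing over $G$ proves (4).

Lemma 1 now gives $\mathbb E\|D_rz\|^2\le Cm^2(2^{-r}+2^r\epsilon^2)$, and this also holds for $r=0$. Expand
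$$\tilde z=D_Rz+\sum_{r=0}^{R-1}\Pi_R\cdots\Pi_{r+1}D_rz.$$
By (3), the first term contributes $2^{-R}p+2^Rp\epsilon^2$ to $\mathcal V$. Since $\|\Pi_{r+1}e_j\|^2\le C2^r/m$, term $r$ of the sum has $L^2$ norm at most $C\sqrt m(1+2^r\epsilon)$. The sum thus contributes $R^2+4^R\epsilon^2$, and $2^R\le p$ completes the proof. ∎

**Proof of the row space bounds.** For choice (d), redefine $\psi(n)=(p/n)^2$. In every case,
$$(p/n)^2\le\psi(n)\le p/n,\qquad \psi(n)\le4\psi(2n).$$

Let $\Sigma_b$ be the mean of $u_iu_i^T$ over $I_b$. Each batch is a uniformly random set, so $\mathbb E\|\Sigma_b-U^TU/n\|^2\le\mu/|I_b|$. The running means of $\|u_i\|^4$ along a random permutation form a reverse martingale, so their maximum exceeds $4\mu/\delta$ with probability at most $\delta/4$. Hence, with probability at least $1-\delta/2$, every batch satisfies
$$\Sigma_b\succeq\frac I{2\mu},\qquad \frac1{|I_b|}\sum_{i\in I_b}\|u_i\|^4\le\frac{8\mu}\delta.\tag{5}$$
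Fix such a permutation, and let $\epsilon_b$ be the error after batch $b$.

Condition on the earlier batches, and suppose that $\epsilon_{b-1}\le\bar\epsilon$. Proposition 1 gives $\mathbb E\widehat V=V\Sigma_bH$. The new $Q$ satisfies $(I-QQ^T)\widehat V=0$, so
$$c\sqrt m\,\epsilon_b\le\|(I-QQ^T)V\Sigma_bH\|\le\|\widehat V-\mathbb E\widehat V\|.$$
The rows are sampled independently, so Lemma 2 and (5) give $\mathbb E\epsilon_b^2\le C\mathcal V/n_b$.

With the parameters of Step 3, the term of $C\mathcal V/n_b$ that contains $\epsilon_{b-1}^2$ is at most $C\kappa\epsilon_{b-1}^2$. Choose $\kappa$ so that $C\kappa\le1/8$. Once $C_1$ and $p$ are large, the other terms are at most $C\psi(n_b)$. Here we use $4^R\le p^{2/3}$ in (b), $M\le\sqrt p$ in (c), and $R^2\le C\log^2p\le Cp^2/n_b$ in (d).

Let $q_b=\mathbb E[\epsilon_b^2\,\mathbf 1\{\epsilon_0,\dots,\epsilon_{b-1}\le\bar\epsilon\}]$. We have shown that $q_b\le q_{b-1}/8+C\psi(n_b)$, with $C$ independent of $C_1$. Therefore
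$$q_b\le8^{-b}q_0+2C\psi(n_b).$$
By Lemma 4 in Appendix C, $q_0$ is arbitrarily small when $C_1$ and $p$ are large. The probability that some $\epsilon_b$ exceeds $\bar\epsilon$ is then at most $\sum_bq_b/\bar\epsilon^2\le\delta/4$. For the last batch, $n_b>n/4$ and $8^{-b}\le C(p/n)^3$, so $q_b\le C\psi(n)$. Markov's inequality finishes the proof. ∎

**Proof of the completion bound.** By Chebyshev's inequality, both halves satisfy Assumption 1 with parameter $3\mu$ with high probability. Fix the split and the output $Q$ of one half, with $\epsilon=\epsilon(Q)\le Cp/n$. Put $S=\sqrt m\,Q$ and align $V=S+\Delta$, so that $\|\Delta\|^2\le2m\epsilon^2$.

Take a row of the other half, with observed set $L$, and let $\sigma=\sigma_{\min}(V_L)$. If $\|\Delta_L\|<\sigma/2$, then $\hat a-a=(SS_L^{-1}\Delta_L-\Delta)u$. Since $\|a\|=\sqrt m\|u\|$, the relative error is at most $2\|\Delta_L\|/\sigma+\sqrt2\epsilon$. In all cases, then,
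$$\ell_i\le4\epsilon^2+\sum_{j\in L}\min\{1,8\|\Delta_j\|^2/\sigma^2\},$$
where the minimum is read as 1 if $\sigma=0$. By Assumption 2(ii), for every $x\ge0$,
$$\mathbb E[\min\{1,x^2/\sigma^2\}\mid j\in L]\le\int_0^1\mu\Big(\frac x{\sqrt y}+\frac pn\Big)dy=\mu\Big(2x+\frac pn\Big).$$
Thus $\mathbb E\ell_i\le C(\epsilon+p/n)$, and Markov's inequality applies. ∎

## Appendix B. Proof of Theorems 2 and 4

Split the columns into $p$ groups whose sizes differ by at most one, and let $B$ be the matrix of group indicators. Then $(P_B)_{jj}\le2p/m$. We take $A=U_0(BY)^T$, where $U_0$ has independent standard normal entries and $Y$ has rows $y_1,\dots,y_p$. In this appendix, constants depend only on $k$, and $\kappa$ is a small constant.

**Lemma 3.** Fix $Y$ and the observed positions, and replace $y_\gamma$ by $y_\gamma'$ for one group $\gamma$. For each row $i$ that meets this group, let $d_i$ be the distance from $y_\gamma$ to the span of the vectors of the other groups that the row meets. The total variation distance between the two laws of the data satisfies
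$$\mathrm{TV}^2\le2\sum_i\min\{1,\|y_\gamma-y_\gamma'\|^2/d_i^2\}.$$

**Proof.** Given the entries from the other groups, the entry from group $\gamma$ is $N(\langle y_\gamma,u_\parallel\rangle,d_i^2)$, where $u_\parallel$ is the projection of $u_i$ onto that span. The squared Hellinger distance between $N(x,d^2)$ and $N(x',d'^2)$ is at most $((x-x')^2+(d-d')^2)/d^2$. Here the numerator has mean at most $\|y_\gamma-y_\gamma'\|^2$. The squared Hellinger distance is at most 1, is subadditive over independent rows, and is at least $\mathrm{TV}^2/2$. ∎

### B.1 The Row Space

We use Assouad's method (Tsybakov, 2009). The first $p_1\le p/2$ groups are *special* and carry independent uniform bits $\omega_\gamma$. The others have $\omega_\gamma=0$. For $h\le1/4$, we use two priors.

- *Shell prior.* Let $p_1=\lfloor p/2\rfloor$. Draw all $\theta_\gamma$ independently and uniformly from $\mathcal S$, and put $y_\gamma=\theta_\gamma+h\omega_\gamma e_1$.
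- *Curve prior.* Let $p_1=\lceil\lambda p\rceil$ with $\lambda=\kappa/\sqrt N$, and let $\phi(x)=(1,x,\dots,x^{k-1})$. For special groups, draw $\theta_\gamma$ independently and uniformly from $[0,1]$, and put $y_\gamma=\phi(\theta_\gamma+h\omega_\gamma)$. The other vectors cycle through $\phi(3),\dots,\phi(k+2)$.

All vectors are bounded. With probability $1-o(1)$ as $p\to\infty$, the non-special vectors satisfy $\sum y_\gamma y_\gamma^T\succeq cpI$. After normalizing the factors, Assumption 1 then holds with $\mu=\mu_k$, again with probability $1-o(1)$.

Fix such a $\theta$ and two bit vectors $\omega,\omega'$, with matrices $Y,Y'$ and row space projections $P_\omega,P_{\omega'}$. Write $BY'=BYK+E$, where $E=(I-P_\omega)BY'$. Then $\|E\|\le C\sqrt m\|P_\omega-P_{\omega'}\|$. The matrices $Y$ and $Y'$ agree on the non-special groups, so $\|I-K\|\le C\|E\|/\sqrt m$. Hence $\|B(Y'-Y)\|\le C\|E\|$, and
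$$\|P_\omega-P_{\omega'}\|^2\ge ch^2\,\mathrm{Ham}(\omega,\omega')/p.$$
Given $Q$ and $\theta$, let $\hat\omega$ minimize $\|QQ^T-P_{\hat\omega}\|$. By the triangle inequality,
$$\epsilon(Q)^2\ge ch^2\,\mathrm{Ham}(\hat\omega,\omega)/p.\tag{6}$$

Now fix a special group $\gamma$, and reveal $\theta$, the observed positions and the other bits. We choose $h$ so that $\mathbb E\,\mathrm{TV}\le1/2$ between the two values of $\omega_\gamma$. We apply Lemma 3 with $d_i$ computed at $\omega_\gamma=0$. On average, at most $Cn/p$ rows meet group $\gamma$.

Under the shell prior, the span in Lemma 3 is independent of $\theta_\gamma$ and has codimension at least $k-l+1$. Thus $\mathbb P(d_i\le\tau)\le C\tau^{k-l+1}$. This gives three cases.

1. If $l\le k-2$, then $\mathbb Ed_i^{-2}\le C$. Take $h^2=\kappa p/n$.
2. If $l=k-1$, the expected number of distinct spans is at most $\min\{Cn/p,p^k\}\le CN^k$. So some $d_i$ is below $N^{-k}$ with probability at most $CN^{-k}$. Also $\mathbb E[d_i^{-2};\,d_i\ge N^{-k}]\le C\log N$. Take $h^2=\kappa p/(n\log N)$.
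3. If $l=k$, then $\mathbb E\min\{1,h^2/d_i^2\}\le Ch$. Take $h=\kappa p/n$.

The fourth case is $l=k$ under the curve prior. The other groups met by row $i$ have vectors $\phi(x)$ for at most $k-1$ values of $x$. The monic polynomial with these roots has a bounded coefficient vector that is orthogonal to all of those vectors. Non-special groups have $|\theta_\gamma-x|\ge2$. Therefore
$$d_i\ge c\prod_{\gamma'}\xi_{\gamma'},\qquad \xi_{\gamma'}=|\theta_\gamma-\theta_{\gamma'}-h\omega_{\gamma'}|,$$
where the product is over the other special groups met by the row. Given $\theta_\gamma$, the $\xi_{\gamma'}$ are independent and have density at most 2.

On average, at most $p_1\min\{1,Cn/p^2\}\le C\lambda N$ special groups share a row with $\gamma$. One of them has $\xi_{\gamma'}\le\lambda$ with probability at most $C\lambda^2N=C\kappa^2$. The expected number of rows that meet $\gamma$ and exactly $r$ other special groups is at most $C(n/p)\lambda^r$. Also $\mathbb E[\xi^{-2};\,\xi>\lambda]\le2/\lambda$. So the expectation of $\sum_id_i^{-2}$, restricted to the complement of that event, is at most $Cn/p$. Take $h^2=\kappa p/n$.

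In all four cases, $\mathbb E\,\mathrm{TV}\le1/2$ when $\kappa$ is small and $N$ is large. Each special bit is then guessed wrongly with probability at least $1/4$. Hence at least $p_1/8$ bits are wrong with probability at least $1/7$. By (6), $\epsilon(Q)^2\ge ch^2p_1/p$ with probability at least $1/7-o(1)$.

Discarding the matrices that violate Assumption 1 costs a further $o(1)$, and some remaining matrix attains the average. Cases 1, 2 and 4 prove Theorem 2. Case 3 and Proposition 2 prove the first claim of Theorem 4. ∎

### B.2 The Whole Matrix

Let $p=m$, draw the $y_j$ independently and uniformly from $\mathcal S$, and put $h=\kappa m/n$. Fix a row $i$, and let $y$ be the vector of its last observed column. Let $\nu$ be a unit normal to the vectors of its other $k-1$ observed columns, and write $u_i=u'+\zeta\nu$ with $u'\perp\nu$. The event
$$E_i=\{|\langle y,\nu\rangle|\le h,\ \ 1\le|\zeta|\le2,\ \ 1\le\|u'\|\le2\}$$
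has probability of order $h$.

Reveal the observed positions and all column vectors except $y$. Then $\nu$ and $u'$ are known. Regressing $\hat a_i$ on the revealed vectors gives an estimate $\hat u$. Outside an event of probability $e^{-cm}$, it satisfies $\|\hat u-u_i\|^2\le C\|\hat a_i-a_i\|^2/m$. Guess the sign of $\zeta$ from $\langle\hat u,\nu\rangle$. On $E_i$, outside that event, a wrong guess implies $\ell_i\ge c$.

Consider the map
$$(\zeta,y)\mapsto(-\zeta,y^\dagger),\qquad y^\dagger=y+2\zeta\langle y,\nu\rangle\,u'/\|u'\|^2.$$
It is an involution that preserves Lebesgue measure, the value $\langle y,\nu\rangle$, and every observed entry of row $i$. On $E_i$ it moves $y$ by at most $4h$. The event $E_i'=E_i\cap\{y^\dagger\in\mathcal S\}$ has probability at least $ch$, and the map preserves the prior restricted to it.

At two paired points, the probabilities of a wrong guess sum to at least $1-\mathrm{TV}$. Here TV compares the laws of the other rows under $y$ and $y^\dagger$.

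Some other row shares two observed indices with row $i$ with probability at most $Cn/m^2=o(1)$. Otherwise, each other row that observes the column of $y$ has its remaining vectors independent of $y$ and $E_i'$. Their normal is uniformly distributed, so the corresponding distance $d$ in Lemma 3 satisfies $\mathbb P(d\le\tau\mid y,E_i')\le C\tau$. Lemma 3 gives
$$\mathbb E[\mathrm{TV}\mid E_i']\le o(1)+C\sqrt{hn/m}\le1/2.$$
Consequently $\mathbb E[\mathbf 1_{E_i}\ell_i]\ge ch$.

Let $\mathcal L'=n^{-1}\sum_i\mathbf 1_{E_i}\ell_i\le\mathcal L$, so that $\mathbb E\mathcal L'\ge ch$. The events $E_i$ and $E_{i'}$ are independent when the two rows observe disjoint sets, and these sets intersect with probability at most $C/m$. Since $h\ge1/m$, we obtain $\mathbb E\mathcal L'^2\le Ch^2+Ch/m\le Ch^2$. By the Paley–Zygmund inequality, $\mathcal L\ge ch$ with probability at least $c$. Both assumptions hold with probability $1-o(1)$, so Theorem 4 follows. ∎

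## Appendix C. Proof of Technical Lemmas

**Lemma 4.** Under (5), the output of Step 2 satisfies, for every $\Lambda\ge1$,
$$\mathbb E\epsilon_0^2\le C\big(1/\Lambda+\Lambda^2\sqrt{p/n_1}+1/m\big).$$

**Proof.** The matrix $VV^T$ is feasible. For feasible $Z$, we have $\mathbb Ef(Z)=m^{-2}\langle V\Sigma_0V^T,Z\rangle+O(1/m)$. Since $V^TZV\preceq m^2I$ and $\|Z/m\|^2\le k$,
$$m^{-2}\langle V\Sigma_0V^T,VV^T-Z\rangle\ge\frac{k-\langle P,Z/m\rangle}{2\mu}\ge\frac{\|P-Z/m\|^2}{4\mu}.$$
For the computed solution $Z$, the matrix $QQ^T$ is a rank-$k$ projection nearest to $Z/m$. Hence
$$\epsilon_0^2\le C\sup_Z|f(Z)-\mathbb Ef(Z)|+C/m.$$

Let $\chi$ clip a number to $[-\Lambda,\Lambda]$, and let $\mathcal X=\{x:P_Bx=x,\ \|x\|\le\Lambda\sqrt m\}$. For feasible $Z$ and $x\sim N(0,Z)$, the Markov and Cauchy–Schwarz inequalities give
$$\big|Z_{jj'}-\mathbb E[\mathbf 1_{\mathcal X}(x)\chi(x_j)\chi(x_{j'})]\big|\le C/\Lambda.$$
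Put $\pi_i=A_{ij_1}A_{ij_2}$, so that $\sum_{i\in I_0}\pi_i^2\le Cn_1$. The supremum over $Z$ is at most $C/\Lambda$ plus the supremum over $x\in\mathcal X$ of the deviation of $n_1^{-1}\sum_i\pi_i\chi(x_{j_1})\chi(x_{j_2})$ from its mean.

Maurer (2016) proves the following, for independent random signs $\varepsilon_i,\varepsilon_{ia}$. If $|\varphi_i(x)-\varphi_i(x')|\le\|\Phi_i(x)-\Phi_i(x')\|$ for all $x,x'$, then
$$\mathbb E\sup_x\sum_i\varepsilon_i\varphi_i(x)\le\sqrt2\,\mathbb E\sup_x\sum_{i,a}\varepsilon_{ia}\Phi_i(x)_a.$$
Symmetrize, and apply this with $\Phi_i(x)=\sqrt2\Lambda\pi_i(x_{j_1},x_{j_2})$. The expected deviation is at most
$$\frac{C\Lambda^2\sqrt m}{n_1}\,\mathbb E\Big\|P_B\sum_i\pi_i(\varepsilon_{i1}e_{j_1}+\varepsilon_{i2}e_{j_2})\Big\|\le C\Lambda^2\sqrt{p/n_1}.\qquad∎$$

**Proof of Proposition 2.** Let $\Theta$ be the matrix before its rows are moved, and write $V=Y\Xi$. With probability $1-o(1)$, the symmetric matrix $\Xi$ and its inverse are bounded. Every relevant $\tau$ satisfies $\tau\ge p/n\ge\log^2m/m$.

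For (i), the vectors $\Xi e$ and $\Xi f$ have norms of constant order, and their angle is bounded away from $0$ and $\pi$. For large $\mu$, the set
$$\{\theta:|\langle\theta,\Xi e\rangle|\le\tau/2,\ \langle\theta,\Xi f\rangle\ge2/\mu\}$$
therefore has probability at least $c\tau$. Intersections of three half-spaces have bounded VC dimension. By the relative VC inequality (Anthony and Shawe-Taylor, 1993), with probability $1-o(1)$, every such set of probability at least $C\log m/m$ contains at least half its expected number of points. Moving the points by at most $cp/n$ leaves the inequalities of (i) intact.

For (ii), $\sigma_{\min}(V_L)\le\tau$ implies $\sigma_{\min}(\Theta_L)\le C\tau$. Some row of $\Theta_L$ is then within $C\tau$ of the span of the others. Given $\theta_j$, this has probability at most $C\tau$. For a random row, this follows from the density bound. For row $j$, it follows because the normal to the other rows has a bounded density on the sphere and $\|\theta_j\|\ge1$.

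Given $\theta_j$, the fraction of such sets $L$ is a U-statistic of order $k-1$. By Hoeffding (1963, Section 5), it obeys the Chernoff bound for an average of $\lfloor(m-1)/(k-1)\rfloor$ independent copies of its kernel. It thus exceeds $2C\tau$ with probability at most $e^{-cm\tau}\le e^{-c\log^2m}$. A union bound over $j$ and dyadic $\tau$ completes the proof. ∎
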